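# A Direct Convergence Proof for the Adaptive Simultaneous Diagonalization of Matrix Sequences Under an Averaging Condition

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give short, self-contained proofs of the two convergence theorems of Chatterjee and Roychowdhury for the adaptive computation of $A^{-1/2}$ and of the eigenvectors of $A^{-1}B$ from bounded matrix samples. In the inverse of the iterate, the $A^{-1/2}$ algorithm has additive noise and an error that contracts in norm. We deduce that bounded, nonnegative definite iterates converge to $A^{-1/2}$ if and only if the samples satisfy a standard averaging condition. The original statement omits this condition and is false without it. The condition holds with probability one for independent samples and for samples with fading memory. Under the original excitation assumption, an explicit gain bound keeps the iterates bounded and nonnegative definite. If both sample sequences satisfy the averaging condition and the eigenvalues are distinct, then for almost every starting value the eigenvector estimates converge, up to sign, whenever they stay bounded. They do stay bounded for nonnegative definite samples under a second explicit gain bound.

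*Index Terms*—Adaptive generalized eigen-decomposition, stochastic approximation, matrix inverse square root, Sanger's algorithm.

## 1 Introduction

Let $A$ and $B$ be symmetric positive definite $d\times d$ matrices, observed through random sequences $\{A_k\}$ and $\{B_k\}$. We seek $\Phi$ and a diagonal $\Lambda$ with $B\Phi=A\Phi\Lambda$ and $\Phi^TA\Phi=I$. Chatterjee and Roychowdhury [3] run two recursions together:

$$W_k=W_{k-1}+\eta_k\,(I-W_{k-1}A_kW_{k-1}),\tag{1}$$

$$V_k=V_{k-1}+\gamma_k\left(C_kV_{k-1}-V_{k-1}\,\mathrm{UT}[V_{k-1}^TC_kV_{k-1}]\right),\qquad C_k=W_{k-1}B_kW_{k-1}.\tag{2}$$

Here UT keeps the entries on and above the diagonal, and (2) is Sanger's rule [12]. Theorem 1 of [3] asserts that $W_k\to A^{-1/2}$ with probability one (w.p.1). Theorem 2 asserts that $V_k\to\Psi=A^{1/2}\Phi$ w.p.1, so that $W_kV_k\to\Phi$. We prove both, once the hypotheses that they leave implicit are supplied.

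### 1.1 Need for a Direct Proof

The argument in [3] has four components:

1) Ljung's theorem [7], which relates (1) to a matrix differential equation;
2) a stability analysis of that equation, including its domain of attraction;
3) bounds on the iterates and the gains; and
4) Sanger's convergence theorem.

The details are deferred to the dissertation [2]. We replace the first two components by a norm inequality and an elementary law of large numbers. We obtain the third by a one-step induction, and we prove what is needed of the fourth. The only outside tools in the proofs are the Azuma–Hoeffding inequality, the Borel–Cantelli lemma, Fubini's theorem, and the inverse function theorem.

### 1.2 Examples That Determine the Hypotheses

Read literally, both theorems of [3] are false. The following examples satisfy all of its assumptions A1–A4.

*Example 1 (dependence).* Let $d=1$ and $A_k=\xi$ for all $k$, where $\xi$ is 1 or 3 with equal probability. Then $A=2$. If $W_k\to2^{-1/2}$, the increments in (1) would be $\eta_k(\pm\frac12+o(1))$ with a fixed sign. This is impossible because $\sum\eta_k=\infty$.

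*Example 2 (unbounded iterates).* Let $d=1$, $A_k=W_0=1$, $|B_k|\ge1$, and $\gamma_k=c/(k+1)$ with $0<c\le1$. Once $\gamma_kV_{k-1}^2\ge4$, the modulus of $V_k$ at least doubles at every step. This happens immediately for large $V_0$. If the $B_k$ are independent and uniform on $\{-1,2\}$, it happens with positive probability for every $V_0>1$, however small $c$ is. Indeed, along an initial run of $-1$'s, $V_k$ increases to infinity, eventually at least linearly in $k$.

*Example 3 (repeated eigenvalues).* Let $d=2$, $A_k=W_0=I$, $\gamma_k=c(k+1)^{-1/2}$, and $B_k=2\mathbf x_k\mathbf x_k^T$, with the $\mathbf x_k$ independent and uniform on the unit circle. By reflection symmetry, the polar angle of the first column of $V_k$ is a martingale with bounded increments. If that column converged to a unit vector, the martingale would converge while its conditional variances, of order $\gamma_k^2$, had an infinite sum. This has probability zero.

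Ljung's theorem excludes Example 1 by a hypothesis on how the data are generated, which [3] does not restate. We use instead an averaging condition that is necessary as well as sufficient for Theorem 1, and we verify it for Ljung's data model.

For Theorem 2 we impose the same condition on $\{B_k\}$. We also assume distinct eigenvalues, and we take "random weights" to mean that $V_0$ has a density and is independent of the data. The conclusion then holds whenever $\{V_k\}$ is bounded. We prove boundedness for nonnegative definite $B_k$ and small gains. By Example 2, small gains alone do not suffice.

### 1.3 State of the Art Methods of Proof

The closest earlier proof is that of [2], [3]. We have not seen [2], and our comparison is with the outline in [3]. Aliyari Ghassabeh et al. [1] study (1) through a cost function in order to select the gains. Godichon-Baggioni, Lu, and Portier [4] prove convergence of a truncated form of (1) inside an optimization method. They allow unbounded data, use the Robbins–Siegmund theorem, and require gains of order $k^{-\alpha}$ with $3/4<\alpha<1$. Our data are bounded, but we need no truncation and allow every $0<\alpha\le1$.

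Several ingredients below are borrowed. The averaging condition is the decomposition form of the Kushner–Clark condition [6]. Wang, Chong, and Kulkarni [13] showed that it is necessary and sufficient for a general class of algorithms. The martingale decomposition in Lemma 1 is the usual one for mixingales [8]. Inverting a Riccati recursion is familiar from the information form of the Kalman filter.

The column-by-column treatment of (2) is Sanger's [12] and builds on the single-column analysis of Oja and Karhunen [10]. Lemma 4 combines a standard Lyapunov argument with the classical cone estimate. Pathwise avoidance of unstable points, by a noise-removing change of variables followed by Fubini's theorem, appears in Qiu et al. [11]. The pullback of null sets under noninvertible steps is used as in Muşat and Boumal [9]. Those two papers construct the exceptional set as a graph. We need only that it meets each line in one direction at most once.

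### 1.4 The Inverse Iterate

The main observation is that $P_k=W_k^{-1}$ satisfies

$$P_k=P_{k-1}+\eta_k(A_k-P_{k-1}^2)+O(\eta_k^2).$$

The sample $A_k$ now enters additively and can be averaged out by a subtraction. With $H=A^{1/2}$, the identity $P^2-A=P(P-H)+(P-H)H$ shows that the remaining error is multiplied by a contraction on each side.

Section 2 carries out this argument. Section 3 treats the eigenvectors and eigenvalues, and Section 4 concludes.

## 2 Adaptive Computation of $A^{-1/2}$ and a Direct Proof

Matrix inequalities refer to the nonnegative definite order, and $\|\cdot\|$ is the Euclidean or spectral norm. Square roots are the symmetric positive definite ones.

DEFINITIONS. *A sequence $\{X_k\}$* averages to *$X$ for the gains $\{\eta_k\}$, written $X_k\rightsquigarrow X$, if there is a sequence $Z_k\to0$ such that*

$$\eta_k(X_k-X)=Z_k-Z_{k-1}+o(\eta_k).\tag{3}$$

*A random sequence $\{X_k\}$ has* fading memory *if it is adapted to a filtration $\{\mathcal F_k\}_{k\in\mathbb Z}$ and there are constants $\mu_m\to0$ with $\|\mathbb E[X_k\mid\mathcal F_{k-m}]-\mathbb EX_k\|\le\mu_m$ for all $k,m\ge1$.*

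Averaging is preserved by fixed linear maps and by adding a sequence that tends to zero.

Independent samples have fading memory. So do the samples of Ljung's model, which are Lipschitz functions of the state of an exponentially stable linear system driven by bounded independent inputs. There, the inputs up to time $k-m$ affect $X_k$ by an amount that is exponentially small in $m$.

The assumptions are those of [3], except that we drop its condition on $\eta_k^{-1}-\eta_{k-1}^{-1}$. We discard the null set on which the stated bounds fail.

ASSUMPTION (A1). *The $A_k$ are symmetric, $0\le A_k\le bI$ w.p.1 for a constant $b$, and $\mathbb EA_k\to A>0$.*

ASSUMPTION (A2). *The gains $\eta_k$ are deterministic, positive, and nonincreasing, with $\sum\eta_k=\infty$ and $\sum\eta_k^r<\infty$ for some $r>1$.*

ASSUMPTION (A3). *W.p.1, the smallest singular value of $[A_k\ \cdots\ A_{k+d-1}]$ is at least a constant $\sigma>0$ for all $k$.*

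We use two elementary facts. First, if $x_k\ge0$ and $h>0$, then

$$x_k\le(1-h\eta_k)x_{k-1}+o(\eta_k)\quad\Longrightarrow\quad x_k\to0.\tag{4}$$

Indeed, for each $\epsilon>0$ we eventually have $x_k-\epsilon\le(1-h\eta_k)(x_{k-1}-\epsilon)$.

Second, if $X+D=tI$ with $X$ and $D$ symmetric, and $G\ge0$, then

$$XGX\ge\tfrac12t^2G-DGD.\tag{5}$$

Indeed, the difference of the two sides is $\frac12(X-D)G(X-D)$.

The first lemma contains all the probabilistic estimates that we need.

LEMMA 1. *Let A2 hold. If $\{X_k\}$ is uniformly bounded, has fading memory, and satisfies $\mathbb EX_k\to X$, then $X_k\rightsquigarrow X$ w.p.1.*

*Proof.* We argue entry by entry. Cut the indices into consecutive blocks, closing each block as soon as its gains sum to at least 1. For a sequence $\xi$, let $s_n(\xi)$ be the largest value of $|\sum\eta_k\xi_k|$ over the initial segments of the $n$th block. On that block, $\sum\eta_k\le1+\eta_0$ and $\sum\eta_k^2\le(1+\eta_0)\eta_n$.

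The maximal Azuma–Hoeffding inequality [5] says that the partial sums of martingale differences bounded by constants $c_k$ ever exceed $\epsilon$ in modulus with probability at most $2\exp(-\epsilon^2/(2\sum c_k^2))$. For a bounded martingale difference sequence $\xi$, it gives
$$\Pr(s_n(\xi)>\epsilon)\le2e^{-c\epsilon^2/\eta_n}=O(\eta_n^r)$$
for some $c>0$. By the Borel–Cantelli lemma, $s_n(\xi)\to0$ w.p.1.

Now $X_k-\mathbb E[X_k\mid\mathcal F_{k-m}]$ is the sum of the $m$ bounded martingale difference sequences
$$\mathbb E[X_k\mid\mathcal F_{k-j}]-\mathbb E[X_k\mid\mathcal F_{k-j-1}],\qquad0\le j<m.$$
Hence $s_n=s_n(\{X_k-X\})$ satisfies $\limsup s_n\le(1+\eta_0)\mu_m$ for every $m$, and so $s_n\to0$ w.p.1.

Let $e_k$ be the $\eta$-weighted mean of $X_j-X$ over the block containing $k$, and put $Z_k=\sum_{j\le k}\eta_j(X_j-X-e_j)$. Complete blocks contribute zero to this sum. On the $n$th block we therefore have $|e_k|\le s_n$ and $|Z_k|\le2s_n$, which gives (3). ∎

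The second lemma provides explicit bounds of the kind whose existence is asserted in [3].

LEMMA 2. *Let A1–A3 hold and put $a=\sigma^2/(db)$. Let $W_0$ be symmetric, and let the constant $M$ satisfy*

$$0\le W_0\le\tfrac12MI,\qquad aM^2\ge4,\qquad\eta_0\le\frac{a}{db^2M}.\tag{6}$$

*Then $0\le W_k\le MI$ for all $k$.*

*Proof.* Since $A_j^2\le bA_j$, A3 gives $\frac1d\sum_{i=0}^{d-1}A_{k+i}\ge aI$. In particular $a\le b$, so $\eta_kbM\le1$. The matrices
$$T_k=\frac1d\sum_{i=1}^{d-1}(d-i)(bI-A_{k+i})$$
satisfy
$$0\le T_k\le\tfrac12db\,I,\qquad T_{k-1}+A_k=T_k+\frac1d\sum_{i=0}^{d-1}A_{k+i}\ge T_k+aI.$$

We show by induction that $W_k\ge0$ and $D_k:=MI-W_k\ge\frac12\eta_kM^2T_k$. This holds for $k=0$ by (6).

Assume it for $k-1$. Then $W_k\ge(1-\eta_kbM)W_{k-1}\ge0$. Apply (5) with $X=W_{k-1}$, and use $D_{k-1}A_kD_{k-1}\le bMD_{k-1}$, to obtain
$$\begin{aligned}
D_k&\ge(1-\eta_kbM)D_{k-1}+\eta_k\left(\tfrac12M^2A_k-I\right)\\
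&\ge\tfrac12\eta_kM^2\left(T_{k-1}-\tfrac12aI+A_k\right)-\eta_kI\ \ge\ \tfrac12\eta_kM^2T_k.
\end{aligned}$$
The second inequality uses $\eta_{k-1}\ge\eta_k$ and $\eta_kbM\,T_{k-1}\le\frac12aI$. The third uses $aM^2\ge4$. ∎

THEOREM 1. *Let A1 and A2 hold, and let $W_0$ be symmetric.*

1) *On every sample path along which $0\le W_k\le MI$ for some $M$ and all $k$, we have $W_k\to A^{-1/2}$ if and only if $A_k\rightsquigarrow A$.*
2) *If A3 and (6) hold and $\{A_k\}$ has fading memory, then $W_k\to A^{-1/2}$ w.p.1.*

Part 1 applies to any choice of $W_0$ and $\eta_0$ that keeps the iterates bounded and nonnegative definite. It therefore covers the bounds intended in [3], whatever their values.

*Proof.* Part 2 follows from part 1 and the two lemmas, so we prove part 1.

Choose $n\ge1$ with $2bM\eta_n\le1$ and $b\eta_n^2\le1$. For $k\ge n$, the function $g_k(w)=w+\eta_k(1-bw^2)$ increases on $[0,M]$, and $W_k\ge g_k(W_{k-1})$. Since $g_n(0)=\eta_n$ and $g_k(\eta_n)\ge\eta_n$, we get $W_k\ge\eta_nI$ for all $k\ge n$.

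Thus $P_k=W_k^{-1}$ exists and is bounded for $k\ge n$. The identity $P_k-P_{k-1}=-P_k(W_k-W_{k-1})P_{k-1}$ shows first that $P_k-P_{k-1}=O(\eta_k)$, and then that

$$P_k-P_{k-1}=\eta_k(A_k-P_{k-1}^2)+O(\eta_k^2).\tag{7}$$

Put $H=A^{1/2}$. If $P_k\to H$, then (7) is the averaging condition (3) with $Z_k=P_k-H$.

Conversely, let $A_k\rightsquigarrow A$, take $Z_k$ from (3), and put $E_k=P_k-H-Z_k$. Subtract (3) from (7) and use $P^2-A=P(P-H)+(P-H)H$. Since $Z_k\to0$,
$$\begin{aligned}
E_k&=E_{k-1}-\eta_k(P_{k-1}E_{k-1}+E_{k-1}H)+o(\eta_k)\\
&=(I-\eta_kP_{k-1})\,E_{k-1}\,(I-\eta_kH)+o(\eta_k).
\end{aligned}$$
For large $k$, the left factor has norm at most 1. The right factor has norm $1-h\eta_k$, where $h>0$ is the smallest eigenvalue of $H$. By (4), $E_k\to0$, and hence $W_k\to H^{-1}$. ∎

The variant of (1) given in [3] for $W_0\le0$ is obtained by replacing $W_k$ with $-W_k$. Under the corresponding hypotheses it converges to $-A^{-1/2}$.

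## 3 Adaptive Computation of the Eigenvectors and Eigenvalues of $A^{-1}B$

We add the following assumption from [3].

ASSUMPTION (A4). *The $B_k$ are symmetric, $\|B_k\|\le b'$ w.p.1 for a constant $b'$, and $\mathbb EB_k\to B>0$.*

In this section $\{\gamma_k\}$ satisfies A2, and averaging refers to these gains. We assume that $C=A^{-1/2}BA^{-1/2}$ has distinct eigenvalues $\lambda_1>\dots>\lambda_d>0$. Its orthonormal eigenvectors $\psi_1,\dots,\psi_d$ are the columns of $\Psi$.

We first bound the iterates, and then study one column at a time.

LEMMA 3. *Suppose that $0\le C_k\le cI$ for all $k$, that $R\ge\max(3,\|V_0\|^2)$, and that $2dcR\gamma_0\le1$. Then $\|V_k\|^2\le R$ for all $k$.*

*Proof.* Write $V=V_{k-1}$ and assume $X=VV^T\le RI$. Put $S=V^TC_kV$, $U=\mathrm{UT}[S]$, and $G=C_kV-VU$. Let $\Delta$ be the diagonal part of $S$. Since $U+U^T=S+\Delta$,
$$V_kV_k^T=X+\gamma_k\left[C_k-(X-I)C_k(X-I)-V\Delta V^T\right]+\gamma_k^2GG^T.$$

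By the Cauchy–Schwarz inequality and $S^2\le cRS$, every vector $w$ satisfies
$$\|U^Tw\|^2\le d\sum_j(S^2)_{jj}w_j^2\le dcR\,w^T\Delta w.$$
Hence
$$GG^T\le2C_kXC_k+2VUU^TV^T\le2dcR\,(C_k+V\Delta V^T)\le\gamma_k^{-1}(C_k+V\Delta V^T).$$

With $D=RI-X$ and $t=R-1\ge2$, inequality (5) gives $(X-I)C_k(X-I)\ge2C_k-cRD$. Combining these bounds, $V_kV_k^T\le X+\gamma_kcRD\le RI$. ∎

LEMMA 4. *Fix $i$. Let $\{C_k\}$ be a bounded sequence of symmetric matrices with $C_k\rightsquigarrow C$, and let $Q_k\to Q=\sum_{j\ge i}\psi_j\psi_j^T$. Consider*

$$v_k=v_{k-1}+\gamma_kf_k(v_{k-1}),\qquad f_k(v)=Q_kC_kv-(v^TC_kv)v.\tag{8}$$

*For Lebesgue-almost every $v_0$, the sequence $\{v_k\}$ is unbounded or converges to $\pm\psi_i$.*

*Proof.* Let $f(v)=QCv-(v^TCv)v$. Its zeros are $0$ and $\pm\psi_j$ for $j\ge i$. The coefficients of $f_k$ are bounded and average to those of $f$. So there are polynomial maps $Z_k$ of degree at most three, with coefficients tending to zero, such that
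$$\gamma_k(f_k-f)=Z_k-Z_{k-1}+o(\gamma_k)$$
coefficientwise.

*Step 1. Every bounded orbit converges to a zero of $f$.*

Put $u_k=v_k-Z_k(v_k)$. Since $v_k-v_{k-1}=O(\gamma_k)$, we have $Z_k(v_k)-Z_k(v_{k-1})=o(\gamma_k)$. Hence
$$u_k=u_{k-1}+\gamma_kf(u_{k-1})+o(\gamma_k).$$
The function $F(v)=\frac12v^TQC^2v-\frac14(v^TCv)^2$ has gradient $Cf(v)$, so

$$F(u_k)-F(u_{k-1})=\gamma_k\left(f(u_{k-1})^TCf(u_{k-1})+o(1)\right).\tag{9}$$

The sequence $F(u_k)$ converges. Otherwise it would cross downward, infinitely often, a closed interval of positive length that avoids the finitely many values of $F$ at zeros of $f$. But its steps tend to zero, and by (9) and compactness every sufficiently late step that starts in the interval goes up.

Suppose a limit point $z$ of $\{u_k\}$ has $f(z)\ne0$. While $u_{k-1}$ lies in a small ball about $z$ and $k$ is large, (9) gives
$$F(u_k)-F(u_{k-1})\ge c_1\gamma_k\ge c_2\|u_k-u_{k-1}\|$$
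with $c_1,c_2>0$. By the first inequality, the orbit leaves the ball after every late visit. By the second, each trip from the concentric ball of half the radius to the outside raises $F$ by a fixed amount. This contradicts the convergence of $F(u_k)$.

The limit points thus lie in a finite set. Since the steps tend to zero, $u_k$ converges, and $v_k$ has the same limit.

*Step 2. A zero $z\ne\pm\psi_i$ attracts only a null set of starting points.*

The Jacobian $J=f'(z)=QC-(z^TCz)I-2zz^TC$ is diagonal in the basis $\{\psi_j\}$. Its eigenvalue at $\psi_i$ is $\kappa=\lambda_i-z^TCz>0$, and the others are strictly smaller. Choose $0<\epsilon<\kappa/2$ so that the others are at most $\kappa-4\epsilon$.

Let $K$ be a closed ball about $z$ on which $\|f_k'(v)-f_k'(z)\|\le\epsilon/2$ for all $k$. Suppose two orbits stay in $K$ from time $n$ on. For $k>n$, their difference satisfies
$$x_k=(I+\gamma_kL_k)x_{k-1},\qquad\|L_k-f_k'(z)\|\le\epsilon/2.$$
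Put $Y_k=Z_k'(z)$ and $y_k=(I-Y_k)x_k$. Since $Y_k\to0$ and $\gamma_k(f_k'(z)-J)=Y_k-Y_{k-1}+o(\gamma_k)$,
$$y_k=\left(I+\gamma_k\left[J+L_k-f_k'(z)+o(1)\right]\right)y_{k-1}.$$
The $o(1)$ term is uniform over such pairs of orbits. For all large $n$, therefore,
$$\|y_k-(I+\gamma_kJ)y_{k-1}\|\le\epsilon\gamma_k\|y_{k-1}\|,\qquad k>n.$$

Let $\alpha_k$ and $\beta_k$ be the lengths of the components of $y_k$ along $\psi_i$ and orthogonal to it. Taking $n$ so large that also $\gamma_n\|J\|\le1$, we get
$$\begin{aligned}
\alpha_k&\ge(1+\kappa\gamma_k)\alpha_{k-1}-\epsilon\gamma_k(\alpha_{k-1}+\beta_{k-1}),\\
\beta_k&\le(1+(\kappa-4\epsilon)\gamma_k)\beta_{k-1}+\epsilon\gamma_k(\alpha_{k-1}+\beta_{k-1}).
\end{aligned}$$
Subtracting,
$$\alpha_k-\beta_k\ge\left(1+(\kappa-2\epsilon)\gamma_k\right)(\alpha_{k-1}-\beta_{k-1}).$$
As $y_k$ is bounded and $\sum\gamma_k=\infty$, we must have $\alpha_n\le\beta_n$.

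Let $\Gamma_n$ be the closed set of points whose orbit, started at time $n$, stays in $K$. We have shown that $\Gamma_n$ meets each line parallel to $(I-Y_n)^{-1}\psi_i$ at most once. By Fubini's theorem, $\Gamma_n$ is null.

It remains to pull $\Gamma_n$ back to time zero. If $C_k=0$, the step $v\mapsto v+\gamma_kf_k(v)$ is the identity. Otherwise its Jacobian determinant is a polynomial whose leading homogeneous part is $3(-\gamma_kv^TC_kv)^d\not\equiv0$. In both cases the step is a local diffeomorphism off a closed null set, so preimages of null sets are null. An orbit that converges to $z$ has $v_n\in\Gamma_n$ for all large $n$. Its starting point therefore lies in a fixed countable union of null sets. ∎

THEOREM 2. *Let A1, A2, and A4 hold, let $\{\gamma_k\}$ satisfy A2, and let $A^{-1}B$ have distinct eigenvalues.*

1) *Fix a sample path along which $W_k\to A^{-1/2}$ and $B_k\rightsquigarrow B$. For almost every $V_0$, either $\{V_k\}$ is unbounded, or $V_k\to\Psi$ and $W_kV_k\to\Phi$ up to the signs of the columns.*
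2) *Assume the hypotheses of part 2 of Theorem 1. Let $\{B_k\}$ have fading memory, and let $V_0$ have a density and be independent of $W_0$ and the data. Then the alternative in part 1 holds w.p.1.*
3) *Suppose further that $B_k\ge0$, that $\|V_0\|^2\le R$ for a constant $R\ge3$, and that $\gamma_0\le1/(2db'M^2R)$. Then the limits in part 1 hold w.p.1.*

*Proof.* On the fixed path, $C_k=A^{-1/2}B_kA^{-1/2}+o(1)$. Thus $\{C_k\}$ is bounded and averages to $C$.

Let $v_k^{(j)}$ denote column $j$ of $V_k$. By (2), column $i$ obeys (8) with
$$Q_k=I-\sum_{j<i}v_{k-1}^{(j)}v_{k-1}^{(j)T},$$
which depends only on the earlier columns. If each earlier column $j$ converges to $\pm\psi_j$, then $Q_k\to Q$.

Consider the Borel set of $V_0$ for which the earlier columns converge in this way, while column $i$ is bounded but does not converge to $\pm\psi_i$. By Lemma 4 and Fubini's theorem, this set is null. Removing these $d$ null sets proves part 1.

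Part 2 follows from Theorem 1, Lemma 1, and Fubini's theorem. Part 3 follows from Lemma 3 with $c=b'M^2$. ∎

Finally, let $\phi_i(k)$ be column $i$ of $W_kV_k$. The eigenvalue estimates of [3] are
$$\theta_i(k)=\theta_i(k-1)+\delta_k\left(\phi_i(k-1)^TB_k\phi_i(k-1)-\theta_i(k-1)\right).$$
Suppose that the limits in Theorem 2 hold, that $\{\delta_k\}$ satisfies A2, and that $B_k\rightsquigarrow B$ for these gains. Lemma 1 gives the last condition w.p.1 under fading memory. Then $\phi_i(k-1)^TB_k\phi_i(k-1)\rightsquigarrow\lambda_i$. With the corresponding $Z_k$, the error $e_k=\theta_i(k)-\lambda_i-Z_k$ satisfies $e_k=(1-\delta_k)e_{k-1}+o(\delta_k)$. By (4), $\theta_i(k)\to\lambda_i$.

## 4 Concluding Remarks

After inversion, the convergence of the $A^{-1/2}$ algorithm reduces to the scalar inequality (4), and no differential equation is needed. The same computation shows that, for bounded nonnegative definite iterates, the averaging condition is exactly what convergence requires.

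The eigenvector stage needs distinct eigenvalues and bounded iterates, as Examples 2 and 3 show. We have not shown that the averaging of $\{B_k\}$ is necessary for that stage. The gain bounds in Lemmas 2 and 3 are sufficient, and we make no claim that they are sharp.

## References

[1] Y. Aliyari Ghassabeh, F. Rudzicz, and H. Abrishami Moghaddam, "Fast Incremental LDA Feature Extraction," *Pattern Recognition*, vol. 48, 2015.

[2] C. Chatterjee, "Adaptive Self-Organizing Neural Networks for Matrix Eigen-Decomposition Problems and their Applications to Feature Extraction," PhD dissertation, Purdue Univ., 1996.

[3] C. Chatterjee and V.P. Roychowdhury, "An Adaptive Stochastic Approximation Algorithm for Simultaneous Diagonalization of Matrix Sequences With Applications," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 19, 1997.

[4] A. Godichon-Baggioni, W. Lu, and B. Portier, "A Full Adagrad Algorithm with O(Nd) Operations," arXiv:2405.01908.

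[5] W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables," *J. Am. Statistical Assoc.*, vol. 58, pp. 13-30, 1963.

[6] H.J. Kushner and D.S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* New York: Springer, 1978.

[7] L. Ljung, "Analysis of Recursive Stochastic Algorithms," *IEEE Trans. Automatic Control*, vol. 22, no. 4, pp. 551-575, 1977.

[8] D.L. McLeish, "A Maximal Inequality and Dependent Strong Laws," *Annals of Probability*, vol. 3, pp. 829-839, 1975.

[9] A.-A. Muşat and N. Boumal, "A Non-Autonomous Center-Stable Set Theorem for Saddle Avoidance in Optimization," arXiv:2603.02782, 2026.

[10] E. Oja and J. Karhunen, "On Stochastic Approximation of the Eigenvectors and Eigenvalues of the Expectation of a Random Matrix," *J. Math. Analysis and Applications*, vol. 106, pp. 69-84, 1985.

[11] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic Saddle Avoidance Beyond Unit Excitation and Smoothness: A Pathwise Lyapunov–Perron Framework," arXiv:2608.03001, 2026.

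[12] T.D. Sanger, "Optimal Unsupervised Learning in a Single-Layer Linear Feedforward Neural Network," *Neural Networks*, vol. 2, pp. 459-473, 1989.

[13] I.-J. Wang, E.K.P. Chong, and S.R. Kulkarni, "Equivalent Necessary and Sufficient Conditions on Noise Sequences for Stochastic Approximation Algorithms," *Advances in Applied Probability*, vol. 28, no. 3, pp. 784-801, 1996.
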